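# BAYESIAN GROUP DECISIONS: HARDNESS BY COUNTING VOTES

Claude

*Autonomous unpublished manuscript*

Jadbabaie, Mossel and Rahimian proved that it is $\mathcal{NP}$-hard, in the worst case, to compute the posterior of a Bayesian agent in a network whose members repeatedly reveal their beliefs. We give a shorter proof. It keeps their exact-cover network but gives every agent a symmetric binary signal of the same accuracy, which turns the likelihood calculation into a vote count. The agent's observations can be explained by a tied vote, and every other explanation is an exact cover and carries a strict majority.

With two equally likely states and any fixed rational accuracy in $(1/2,1)$, the count also gives her posterior at time two in closed form. Hardness of approximation and $\#\mathcal P$-hardness, which previously had separate proofs, follow from this formula. When accuracies may vary with the input, a weighted vote gives the same formula for an agent with only two neighbors.

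## 1. INTRODUCTION

Members of a committee learn from each other's opinions, usually without seeing the evidence behind them. Aumann (1976) showed that two agents with a common prior must agree once their posteriors are common knowledge, and Geanakoplos and Polemarchakis (1982) showed how repeated announcements lead them there. On a network (cf. Gale and Kariv (2003)) a further difficulty appears. Neighbors who sound alike may be passing on one piece of evidence or many, and a rational listener has to weigh both possibilities (cf. Eyster and Rabin (2014)).

With Gaussian signals this can be done efficiently (Mossel and Tamuz (2010)). For finite signal spaces, Jadbabaie, Mossel and Rahimian (2017, Theorem 3) prove that it is $\mathcal{NP}$-hard. They give one reduction from EXACT-COVER, with a bounded number of signal distributions, and another from SUBSET-SUM, in which the deciding agent has two neighbors. Hązła et al. (2021) tune the probabilities in the exact-cover network to show that even posteriors concentrated on opposite states are hard to tell apart. Hązła et al. (2019, Theorem 9) prove $\#\mathcal P$-hardness by a different construction, which starts from counting 2-SAT solutions and uses up to ten signal distributions, some of them ternary.

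The simplest earlier proof known to us is the EXACT-COVER reduction of Jadbabaie et al. (2017, Appendix F). It uses three signal structures. One belongs to an auxiliary agent and is calibrated so that her log-likelihood increment cancels that of another agent. The reported beliefs are converted into a homogeneous linear system, its nonzero binary solutions are matched with exact covers, and the total log-likelihood of each solution is then bounded.

Our proof needs only one signal structure, and it replaces the calibration, the linear system and the likelihood bound with a comparison between a tie and a majority. The network is that of Jadbabaie et al., and so is the idea of keeping one explanation of the observations always available. Our contribution is the choice of signals and observations, and the shorter analysis that it permits.

In Section 2 we describe the model. In Section 3 we prove the theorem and derive a formula for the posterior, from which Appendices A and B recover the other forms of hardness mentioned above. The only outside fact used for the theorem is the $\mathcal{NP}$-completeness of exact cover by triples. Our account of Hązła et al. (2021) follows the arXiv text. We recall that the journal version also adapts its reductions to identically distributed signals, and we claim no priority for that restriction.

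## 2. THE BAYESIAN MODEL WITH REVEALED BELIEFS

A set $V$ of $n$ agents shares a uniform prior on a state $\theta\in\{0,1\}$. Each agent $k$ receives one private signal $\mathbf s_k$, and the signals are independent given $\theta$. A directed graph specifies the set $\mathcal N_k\subset V\setminus\{k\}$ of neighbors whom $k$ observes. The graph and the signal distributions are common knowledge.

At each time $t=0,1,2,\ldots$, agent $k$ announces her posterior $\boldsymbol\mu_{k,t}$ given her *history*, which consists of her own signal and her neighbors' announcements before time $t$. We call $\boldsymbol\mu_{k,t}(1)/\boldsymbol\mu_{k,t}(0)$ her *odds*.

**PROBLEM 1** (GROUP-DECISION) *The input is the graph, the signal distributions, an agent $i$, a time $t$, and a history of $i$ at time $t$ that has positive probability. Compute $\boldsymbol\mu_{i,t}$.*

All numbers in our instances are rational and written in binary. Hardness for two states and a uniform prior implies hardness of the general problem, which allows any finite state space and prior.

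### 2.1. *Signals as Votes*

A binary signal has *strength* $r>1$ if, in each state, it equals $\theta$ with probability $r/(1+r)$. Suppose that all signals have strength $r$, and identify a signal profile with the set $S\subset V$ of agents who receive a one. Its probabilities in the two states are

$$
\mathbb P_1(S)=\frac{r^{|S|}}{(1+r)^n},\qquad \mathbb P_0(S)=\frac{r^{\,n-|S|}}{(1+r)^n}. \tag{2.1}
$$

Thus a tied profile is equally likely in both states, and a profile with a majority of ones is more likely in state one.

At time zero each agent has odds $r$ or $1/r$, and so reveals her signal. At time one agent $j$ therefore knows exactly the signals of $\{j\}\cup\mathcal N_j$. If these consist of $a$ ones and $b$ zeros, her odds are $r^{a-b}$. Since $a+b$ is known, announcing these odds is the same as announcing $a$. Hence:

> $(\star)$ The history of agent $i$ at time two determines, and is determined by, the signals of $\{i\}\cup\mathcal N_i$ together with the counts $|S\cap\mathcal N_j|$ for $j\in\mathcal N_i$.

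Call a profile *feasible* if it produces the given history. By Bayes' rule,

$$
\frac{\boldsymbol\mu_{i,2}(1)}{\boldsymbol\mu_{i,2}(0)}=\frac{\sum_{S\text{ feasible}}\mathbb P_1(S)}{\sum_{S\text{ feasible}}\mathbb P_0(S)}. \tag{2.2}
$$

## 3. HARDNESS OF GROUP-DECISION

**THEOREM 1** (Hardness of GROUP-DECISION) *GROUP-DECISION is $\mathcal{NP}$-hard. More precisely, fix any rational $r>1$. With two equally likely states and all signals of strength $r$, it is $\mathcal{NP}$-hard to decide whether $\boldsymbol\mu_{i,2}(1)>1/2$.*

We reduce from the following $\mathcal{NP}$-complete problem (Garey and Johnson, 1979, SP2).

**PROBLEM 2** (EXACT-COVER by triples) *Given a set $U$ of $3q$ elements and a nonempty list $W_1,\ldots,W_m$ of three-element subsets of $U$, decide whether some sublist partitions $U$.*

Such a sublist is an *exact cover*, and it has $q$ members. We may assume that $m=|U|$ and $q\ge2$. To arrange this, add $m$ disjoint triples on $3m$ new elements, and then repeat triples until there are as many triples as elements. Neither step changes the answer.

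**PROOF OF THEOREM 1:** Add the set $W_0=U$ to the list. Take an agent $w_h$ for each set $W_h$, an agent $j$ for each element $j\in U$, and one more agent $i$, so that $n=2m+2$. Agent $i$ observes the elements, and each element observes the sets that contain it.

Give $i$ the history produced by the profile $S_0=U\cup\{w_0\}$. This history has positive probability and is computable in polynomial time: $\mathbf s_i=0$, and an element that lies in $d$ triples announces odds $r$ and then $r^{2-d}$.

By $(\star)$, a profile $S$ is feasible if and only if $i\notin S$, $U\subset S$, and every element observes exactly one member of $S$. The last condition says that the sets $W_h$ with $w_h\in S$ partition $U$. So the feasible profiles are $S_0$ and, for each exact cover, the profile obtained from $S_0$ by replacing $w_0$ with the $q$ agents of that cover.

The profile $S_0$ is a tie, since $|S_0|=m+1=n/2$. Every other feasible profile has a majority of ones, since $q\ge2$. By (2.1) and (2.2), $\boldsymbol\mu_{i,2}(1)=1/2$ if there is no exact cover, and $\boldsymbol\mu_{i,2}(1)>1/2$ if there is one. *Q.E.D.*

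**REMARK 1** (The auxiliary agent) Agent $w_0$ occupies the place of the auxiliary agent of Jadbabaie et al. (2017), with the two signal values interchanged. Once she is viewed as one more set, she needs no distribution of her own, and feasibility is just the definition of a partition.

### 3.1. *The Posterior in Closed Form*

Let $N$ be the number of exact covers. The proof found one feasible profile of size $n/2$ and $N$ of size $n/2+q-1$. Therefore (2.2) reads

$$
\frac{\boldsymbol\mu_{i,2}(1)}{\boldsymbol\mu_{i,2}(0)}=f_R(N):=\frac{1+NR}{1+N/R},\qquad R=r^{\,q-1}. \tag{3.1}
$$

For any $R>1$, the function $f_R$ is strictly increasing on $[0,\infty)$, with $f_R(0)=1$ and $f_R(1)=R$. So a single cover already moves the odds by an exponential factor, and the odds determine the number of covers. In Appendix A, these two observations give the revealed-belief hardness results of Hązła et al. (2021, 2019).

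**COROLLARY 1** (Approximation and counting) *Fix any rational $r>1$. With two equally likely states and $n$ agents whose signals all have strength $r$:*

*(a) it is $\mathcal{NP}$-hard to distinguish $\boldsymbol\mu_{i,2}(1)\le r^{\,2-n/12}$ from $\boldsymbol\mu_{i,2}(0)\le r^{\,2-n/12}$;*

*(b) computing $\boldsymbol\mu_{i,2}$ exactly is $\#\mathcal P$-hard under polynomial-time Turing reductions.*

The SUBSET-SUM reduction of Jadbabaie et al. (2017) shows that a large neighborhood is unnecessary when signal distributions may vary. Formula (3.1) covers this case too. If votes are weighted by products of primes, one neighbor can do the work of all the element agents. The details are in Appendix B.

**PROPOSITION 1** (Two neighbors) *With two equally likely states and signals whose strengths are integers given in the input, it is $\mathcal{NP}$-hard to decide whether $\boldsymbol\mu_{i,2}(1)>1/2$, even when $i$ has only two neighbors.*

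## 4. DISCUSSION AND CONCLUDING REMARKS

The reduction is a plain instance of the redundancy problem. Every neighbor tells agent $i$ that exactly one of her sources favors state one. Either they all heard the same source, or they heard $q$ different sources whose audiences fit together without overlap. To know whether she should favor state one at all, agent $i$ must decide whether the second explanation is possible.

Time two is the earliest at which this difficulty can arise, since the odds at time one are a product of known likelihood ratios. As in the earlier proofs, the hardness is worst-case. The history used in Theorem 1 has exponentially small probability, and the argument says nothing about typical histories.

## APPENDIX A: APPROXIMATION AND COUNTING

*Proof of Corollary 1(a).* In the proof of Theorem 1, remove $z=\lfloor q/4\rfloor$ of the element agents from $S_0$. By $(\star)$, every feasible profile loses the same $z$ members and is otherwise unchanged. The odds become $r^{-2z}f_R(N)$.

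If $N=0$, the odds are $r^{-2z}\le r^{-(q-3)/2}$. If $N\ge1$, they are at least $r^{\,q-1-2z}\ge r^{(q-3)/2}$. Since $n=6q+2$, we have $(q-3)/2\ge n/12-2$. The claim follows because $\boldsymbol\mu_{i,2}(1)$ is at most the odds and $\boldsymbol\mu_{i,2}(0)$ is at most their reciprocal.

*Proof of Corollary 1(b).* Counting the perfect matchings of a bipartite graph is $\#\mathcal P$-complete (Valiant (1979)). Given such a graph with $2q\ge4$ vertices and $m$ edges, let $U$ be its vertex set and let $W_1,\ldots,W_m$ be its edges. Build the network and the history as in the proof of Theorem 1, without padding.

Now $n=m+2q+2$ and $|S_0|=2q+1$. The other feasible profiles correspond to the $N$ perfect matchings, and each has $q-1$ more members than $S_0$. Hence the odds are $r^{\,2q-m}f_R(N)$, with $R=r^{q-1}$. The posterior thus gives the number $y=f_R(N)<R^2$, and then $N=(y-1)/(R-y/R)$. *Q.E.D.*

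## APPENDIX B: A REDUCTION WITH TWO NEIGHBORS

We prove Proposition 1. Let agent $k$ have strength $r_k>1$, and define the *weight* of a set of agents by $\rho(S)=\prod_{k\in S}r_k$. Up to a common constant factor, $\mathbb P_1(S)$ and $\mathbb P_0(S)$ equal $\rho(S)$ and $\rho(V\setminus S)$. The odds of agent $j$ at time one are her odds at time zero multiplied by $\rho(S\cap\mathcal N_j)^2/\rho(\mathcal N_j)$. So $(\star)$ holds with the weights $\rho(S\cap\mathcal N_j)$ in place of the counts.

Take an instance of Problem 2 and again put $W_0=U$. Label the elements $u\in U$ with the first $3q$ primes $p_u$, and let $R$ be their product. This encoding comes from Yao's reduction to SUBSET-PRODUCT (Garey and Johnson, 1979, SP14). The agents are as follows.

| Agent | Strength | Observes |
|---|---|---|
| $w_h$, for $0\le h\le m$ | $\prod_{u\in W_h}p_u$ | nobody |
| $w'$ | $R$ | nobody |
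| $j_1$ | $2$ | $w_0,\ldots,w_m$ |
| $j_2$ | $2$ | $w_0,\ w'$ |
| $i$ | $4\prod_{h=1}^m r_{w_h}$ | $j_1,\ j_2$ |

Give $i$ the history produced by $S_0=\{i,w_0\}$. The primes have size $O(q\log q)$, so the strengths and the history are computable in polynomial time. The profile $S_0$ is a weighted tie, since $\rho(S_0)=\rho(V\setminus S_0)=r_iR$.

A profile $S$ is feasible if and only if three conditions hold. First, $i\in S$ and $j_1,j_2\notin S$. Second, $\rho(S\cap\mathcal N_{j_1})=R$, which by unique factorization says that the sets $W_h$ with $w_h\in S$ partition $U$. Third, $\rho(S\cap\mathcal N_{j_2})=R$, which says that $S$ contains exactly one of $w_0$ and $w'$.

The feasible profiles other than $S_0$ therefore consist of $i$, $w'$ and the agents of one of the $N$ exact covers. Each has $\rho(S)=r_iR^2$ and $\rho(V\setminus S)=r_i$. By (2.2), the odds of agent $i$ are

$$
\frac{r_iR+Nr_iR^2}{r_iR+Nr_i}=f_R(N),
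$$

which exceeds one if and only if $N\ge1$. *Q.E.D.*
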